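\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\title{Free CIR Processes: A Short Existence Proof for Scalar Volatility\\
and a Counterexample for Operator-Valued Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Fink, Port and Schl\"uchtermann asserts that the free Cox--Ingersoll--Ross (CIR) equation has a global, strictly positive solution under the Feller condition $2a\geq\sigma^2$. We give a short proof for scalar, time-dependent volatility $\sigma$. It allows operator-valued $a$, needs only strict positivity of $4a-\sigma^2$, and rests on the fact that a free Brownian motion, evaluated in any state, is a path of finite energy. The theorem is also stated for operator-valued $\sigma$, and we show by a counterexample that it is false in that generality. We prove two corrected versions for operator-valued $\sigma$. One keeps the equation and replaces the Feller condition by $a\geq16\|\sigma\|^2$. The other keeps all hypotheses and reorders the factors in the noise term.
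\end{abstract}

\section{Introduction}

A model for interest rates or variances should be positive and mean-reverting. The standard choice (cf.\ \cite{CIR}) is the stochastic differential equation (SDE)
\[
\dd x(t)=(a-bx(t))\,\dd t+\sigma\sqrt{x(t)}\,\dd B(t),\qquad x(0)>0,
\]
with constants $a,b,\sigma>0$ and a Brownian motion $B$. By \cite{Feller}, its solution never reaches zero under the Feller condition
\begin{equation}\label{feller}
2a\geq\sigma^2 .
\end{equation}

With several assets the variance becomes a matrix, which leads to the Wishart processes of \cite{Bru} and, in the limit of large dimension, to free stochastic calculus (cf.\ \cite{BS}). Free Wishart processes, whose noise is not self-adjoint, were constructed in \cite{CDM}. For general free SDEs, local existence is shown in \cite{Kargin} and global existence under Lyapunov conditions in \cite{WY}. Both results assume locally Lipschitz coefficients, so they do not cover a square root near zero.

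Let $\A_+$ be the set of positive invertible elements of a von Neumann algebra $\A$, and let $W$ be a free Brownian motion. Fink, Port and Schl\"uchtermann \cite{FPS} introduced the free CIR equation
\begin{equation}\label{cir}
\dd X(t)=(a(t)-bX(t))\,\dd t+\frac{\sigma(t)}{2}\sqrt{X(t)}\,\dd W(t)+\dd W(t)\sqrt{X(t)}\,\frac{\sigma(t)}{2},\qquad X(0)=X_0\in\A_+ .
\end{equation}
Here $b>0$, and $a,\sigma$ are continuous with values in $\langle X_0,\id\rangle_+$, the strictly positive part of the von Neumann algebra generated by $X_0$. Their main theorem asserts that \eqref{feller}, read as an operator inequality for every $t$, yields a solution $X\in C([0,\infty[,\A_+)$. The argument lifts the classical square-root process to function spaces and then to operators. It compares the result with the free process through a discretization and several isometries, and transfers invertibility along sequences of projections. We know of no other proof. The recent paper \cite{NPWYZ} shows uniqueness and a norm bound for constant scalar coefficients, and quotes existence from the journal version of \cite{FPS}.

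This theorem cannot be proved at its stated strength, because \emph{it is false for operator-valued $\sigma$}. Proposition~\ref{counter} gives a counterexample with constant coefficients. Our main theorem (Theorem~\ref{main}) proves the assertion for every scalar-valued $\sigma$, with no further restriction on $a$ or $X_0$, and under a weaker condition than \eqref{feller}.

As in \cite{FPS} we pass to $\sqrt X$, whose noise is additive. We then evaluate its equation in an arbitrary state. This turns the noise into a function with square-integrable derivative, and positivity follows by completing a square. No classical SDE, reference process or discretization is needed, nor any existence theorem for free SDEs. The scalar estimate is of a kind familiar from the Loewner equation with finite-energy drivers (cf.\ \cite{FS}). A pathwise positivity argument for the fractional CIR equation is given in \cite{MY}.

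The last section, which the proof of Theorem~\ref{main} does not use, treats operator-valued $\sigma$. After the counterexample we show in Theorem~\ref{repair} that the assertion of \cite{FPS} becomes true if \eqref{feller} is replaced by $a\geq16\|\sigma\|^2$. It also becomes true, with \eqref{feller} unchanged, if the factors are ordered as for Wishart processes:
\begin{equation}\label{wishart}
\dd X(t)=(a(t)-bX(t))\,\dd t+\sqrt{X(t)}\,\dd W(t)\,\frac{\sigma(t)}{2}+\frac{\sigma(t)}{2}\,\dd W(t)\sqrt{X(t)},\qquad X(0)=X_0\in\A_+ .
\end{equation}
For scalar $\sigma$ the equations \eqref{cir} and \eqref{wishart} coincide.

\section{Free Probability and Free Stochastic Calculus}

We collect what we need from \cite{NS} and \cite{BS}. Let $\varphi$ be a faithful normal tracial state on $\A$, and let $(\A_t)_{t\geq0}$ be an increasing family of unital von Neumann subalgebras. We write $\|\cdot\|$ for the operator norm and $\|A\|_2=\varphi(A^*A)^{1/2}$. Scalars are identified with multiples of $\id$. A process $A$ is adapted if $A(t)\in\A_t$ for all $t$. Continuity always refers to $\|\cdot\|$.

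\begin{definition}
An adapted self-adjoint process $W$ with $W(0)=0$ is a free Brownian motion if, for $s<t$, the increment $W(t)-W(s)$ is free from $\A_s$ and is centered semicircular with variance $t-s$.
\end{definition}

For continuous adapted $A$ and $B$, the integral $I=\int_s^tA\,\dd W\,B$ is the norm limit of its left-point Riemann sums. By \cite{BS} we have $\varphi(ZI)=0$ for $Z\in\A_s$, as well as the free Burkholder--Gundy inequality and the It\^o isometry
\begin{align}
\|I\|^2&\leq8\int_s^t\|A(u)\|^2\,\|B(u)\|^2\,\dd u,\label{BG}\\
\|I\|_2^2&=\int_s^t\|A(u)\|_2^2\,\|B(u)\|_2^2\,\dd u.\label{iso}
\end{align}
Products of It\^o processes obey the rule $\dd(YZ)=\dd Y\,Z+Y\,\dd Z+\dd Y\,\dd Z$. In the last term, products containing $\dd t$ vanish and $\dd W\,A\,\dd W=\varphi(A)\,\dd t$ (see \cite[Theorem~4.1.2]{BS}).

The next lemma has no counterpart for the paths of a classical Brownian motion.

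\begin{lemma}[Finite energy]\label{energy}
For every state $\omega$ on $\A$ there is a real function $g$ with $\int_0^\infty g^2\,\dd s\leq4$ such that
\[
\omega\Big(\int_0^tf\,\dd W\Big)=\int_0^tfg\,\dd s
\]
for all $t\geq0$ and all continuous real functions $f$.
\end{lemma}

\begin{proof}
For a real step function $f$ of bounded support, $\int f\,\dd W$ is a sum of free centered semicircular elements. It is therefore semicircular with variance $\|f\|_{L^2}^2$, and its norm is $2\|f\|_{L^2}$. Hence $f\mapsto\omega(\int f\,\dd W)$ extends to a functional of norm at most $2$ on the real space $L^2([0,\infty[)$. The Riesz representation theorem provides $g$.
\end{proof}

\section{Free CIR equations with scalar volatility}

For the rest of the paper we assume that $X_0\in\A_0\cap\A_+$, that $a,\sigma:[0,\infty[\,\to\A_0\cap\A_+$ are continuous, and that $b\geq0$ is a constant. This includes the setting of \cite{FPS}. A solution is a continuous adapted process satisfying the integrated equation. Unless stated otherwise, it takes values in $\A_+$.

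\begin{theorem}\label{main}
Let $\sigma$ be scalar-valued and let $a(t)-\sigma(t)^2/4\in\A_+$ for all $t\geq0$, which holds in particular under \eqref{feller}. Then \eqref{cir} has a global solution $X\in C([0,\infty[,\A_+)$. Under \eqref{feller} this solution satisfies
\[
\sqrt{X(t)}\geq e^{-2-bt/2}\sqrt{X_0}\qquad\text{for all }t\geq0 .
\]
\end{theorem}

By the product rule, $X$ solves \eqref{cir} with coefficients $(a,b,\sigma)$ if and only if $e^{bt}X$ solves it with coefficients
\begin{equation}\label{scale}
(e^{bt}a,\;0,\;e^{bt/2}\sigma).
\end{equation}
The same holds for \eqref{wishart}. This substitution preserves the hypotheses of Theorems~\ref{main} and~\ref{repair}, so in their proofs we may take $b=0$.

\begin{proof}[Proof of Theorem~\ref{main}]
1. \emph{The square-root process.} Put $c(t)=a(t)-\sigma(t)^2/4$ and, for $V\in\A_+$,
\[
H(t,V)=\int_0^\infty e^{-uV}c(t)\,e^{-uV}\,\dd u .
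\]
For scalar $a$ this is just $\frac12c(t)V^{-1}$. Differentiating the integrand in $u$ shows that $VH+HV=c$. On a set $\{V\geq\rho\}$ with $\rho>0$, the map $H$ is bounded and Lipschitz in $V$, locally uniformly in $t$. Indeed, on this set $\|e^{-uV}\|\leq e^{-u\rho}$ and $\|e^{-uV}-e^{-u\tilde V}\|\leq ue^{-u\rho}\|V-\tilde V\|$. Consider
\begin{equation}\label{root}
V(t)=\sqrt{X_0}+\int_0^tH(s,V(s))\,\dd s+N(t),\qquad N(t)=\frac12\int_0^t\sigma\,\dd W .
\end{equation}
This is an ordinary differential equation for $V-N$ in the Banach space of self-adjoint elements of $\A$. By the Picard--Lindel\"of theorem it has a maximal solution $V:[0,T[\,\to\A_+$, which is adapted because the Picard iterates are. The product rule gives
\[
\dd(V^2)=\Big(VH+HV+\frac{\sigma^2}{4}\Big)\dd t+\frac\sigma2\,(V\,\dd W+\dd W\,V)=a\,\dd t+\frac\sigma2\,(V\,\dd W+\dd W\,V).
\]
Thus $X=V^2$ solves \eqref{cir} on $[0,T[$.

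\smallskip
2. \emph{The lower bound.} Let $S\leq T$ be finite. By compactness there is a $\delta>0$ with $c\geq\delta\sigma^2/4$ on $[0,S]$, and under \eqref{feller} we can take $\delta=1$. The definition of $H$ then gives $H\geq\frac{\delta\sigma^2}{8}V^{-1}$.

Fix a state $\omega$, take $g$ from Lemma~\ref{energy}, and put $v(t)=\omega(V(t))>0$. By \eqref{root}, $v$ is locally absolutely continuous with $v'=\omega(H)+\sigma g/2$. Jensen's inequality gives $\omega(V^{-1})\geq1/v$. Hence, almost everywhere on $[0,S[$,
\[
(\log v)'\;\geq\;\frac\delta8\Big(\frac\sigma v\Big)^2+\frac g2\cdot\frac\sigma v\;\geq\;-\frac{g^2}{2\delta}.
\]
Integration yields $v(t)\geq e^{-2/\delta}v(0)$. Since $\omega$ was arbitrary,
\begin{equation}\label{lower}
V(t)\geq e^{-2/\delta}\sqrt{X_0}\qquad\text{for }t\in[0,S[.
\end{equation}

\smallskip
3. \emph{Global existence.} Suppose $T<\infty$ and take $S=T$. By \eqref{lower}, the function $H(s,V(s))$ is bounded on $[0,T[$. So $V(t)$ converges as $t\uparrow T$, and by \eqref{lower} the limit lies in $\A_+$. The solution then extends beyond $T$, a contradiction. Hence $T=\infty$. The stated estimate is \eqref{lower} with $\delta=1$, after undoing \eqref{scale}.
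\end{proof}

\section{Free CIR equations with operator-valued volatility}

We first show that $\sigma$ cannot be allowed to range over $\langle X_0,\id\rangle_+$ in Theorem~\ref{main}. If a diagonal corner of a positive operator is small, then so is the adjacent off-diagonal corner. The noise in \eqref{cir} does not respect this constraint.

Let $p\in\A_0$ be a projection with $\varphi(p)=\frac12$, and let $q=\id-p$. For instance, $\A$ can be the free product of $\A_0=\mathbb C^2$ with the algebra generated by $W$.

\begin{proposition}\label{counter}
Let $b\geq1$ and $\varepsilon=1/(20\sqrt b)$, and put
\[
\sigma=p+\varepsilon q,\qquad X_0=\sigma^2,\qquad a=b\sigma^2 .
\]
Then $a,\sigma\in\langle X_0,\id\rangle_+$ and \eqref{feller} holds. But \eqref{cir} has no solution on $[0,1]$, even if we only require $X(t)\geq0$.
\end{proposition}

\begin{proof}
The first claim is clear. Let $X\geq0$ be a solution on $[0,1]$. Since $a=bX_0$, the product rule for $e^{bt}X$ gives
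\[
X(t)=\sigma^2+\tfrac12\big(M(t)+M(t)^*\big),\qquad M(t)=\int_0^te^{-b(t-s)}\sigma\sqrt{X(s)}\,\dd W(s).
\]
Multiplying by $p$ or $q$ and taking traces, we get $\varphi(pX(t))=\frac12$ and $\varphi(qX(t))=\frac{\varepsilon^2}{2}$ for all $t$. Let $L=\max_{t\leq1}\|X(t)\|$. By \eqref{BG} we have $\|M(t)\|^2\leq4L$. Thus $L\leq1+2\sqrt L$, which forces $L<6$. It follows that
\begin{equation}\label{small}
\|pX(1)q\|_2\leq\big\|\sqrt{X(1)}\big\|\,\big\|\sqrt{X(1)}\,q\big\|_2\leq\sqrt{6\,\varphi(qX(1))}=\sqrt3\,\varepsilon .
\end{equation}

On the other hand, $\|p\sigma\sqrt{X(s)}\|_2^2=\frac12$ and $\|q\sigma\sqrt{X(s)}\|_2^2=\frac{\varepsilon^4}{2}$. So \eqref{iso} gives
\[
\|pM(1)q\|_2=\frac J2,\qquad\|qM(1)p\|_2=\frac{\varepsilon^2J}{2},\qquad\text{where }J=\Big(\frac{1-e^{-2b}}{2b}\Big)^{1/2}>\frac{0.6}{\sqrt b}=12\varepsilon .
\]
Since $p\sigma^2q=0$, we obtain $\|pX(1)q\|_2\geq(1-\varepsilon^2)J/4>2\varepsilon$. This contradicts \eqref{small}.
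\end{proof}

As $b$ can be arbitrarily large, no condition $a\geq K\sigma^2$ with a universal constant $K$ is sufficient for \eqref{cir}. Each of the following two modifications is.

\begin{theorem}\label{repair}
Let $\sigma$ be operator-valued.
\begin{enumerate}
\item If $a$ and $\sigma$ take values in $\langle X_0,\id\rangle_+$ and $a(t)\geq16\|\sigma(t)\|^2$ for all $t$, then \eqref{cir} has a unique global solution $X\in C([0,\infty[,\A_+)$.
\item If \eqref{feller} holds for all $t$, then \eqref{wishart} has a unique global solution $X\in C([0,\infty[,\A_+)$.
\end{enumerate}
\end{theorem}

The proof starts from a standard local statement (cf.\ \cite[Theorem~3.1]{Kargin} and \cite[Section~3]{NPWYZ}).

\begin{lemma}\label{local}
Each of the equations \eqref{cir} and \eqref{wishart} has a unique maximal solution $X:[0,T[\,\to\A_+$. If $T<\infty$, then $\|X\|$ is bounded and $\|X^{-1}\|$ is unbounded on $[0,T[$.
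\end{lemma}

\begin{proof}
Let $b=0$. For $Y,Z\geq\rho>0$ the identity
\[
\sqrt Y-\sqrt Z=\int_0^\infty e^{-u\sqrt Y}(Y-Z)e^{-u\sqrt Z}\,\dd u
\]
gives $\|\sqrt Y-\sqrt Z\|\leq\|Y-Z\|/(2\sqrt\rho)$. Suppose $2\rho\leq X(t_0)\leq L$. Consider the continuous adapted self-adjoint processes on $[t_0,t_0+h]$ that stay within distance $\rho$ of $X(t_0)$. By \eqref{BG}, the Picard map is a contraction of this set for some $h>0$ that depends only on $\rho$, $L$ and local bounds for $\|a\|$ and $\|\sigma\|$. This yields a unique maximal solution.

Let $T<\infty$. By \eqref{BG}, the function $L(t)=\max_{s\leq t}\|X(s)\|$ satisfies $L(t)\leq C+C\sqrt{L(t)}$ on $[0,T[$ for some constant $C$, so it is bounded. If $\|X^{-1}\|$ were bounded too, one $h$ would work for all $t_0<T$, contradicting maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{repair}]
Let $b=0$, let $X$ be the maximal solution, and suppose $T<\infty$. By Lemma~\ref{local} it suffices to bound $\|X^{-1}\|$ on $[0,T[$.

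\medskip
1. Put $D(t)=X_0+\int_0^ta\,\dd s$, $\Sigma(t)=16\int_0^t\|\sigma\|^2\,\dd s$ and $x_0=\|X_0^{-1}\|^{-1}$. Then $D(t)\geq x_0+\Sigma(t)$, and $D(t)$ commutes with every $\sigma(s)$. Hence $E(t)=D(t)^{-1/2}X(t)D(t)^{-1/2}-\id$ is the self-adjoint part of
\[
\int_0^t\sigma(s)D(t)^{-1/2}\sqrt{X(s)}\,\dd W(s)\,D(t)^{-1/2}.
\]
If $\|E\|\leq1$ on $[0,t]$, then $X(s)\leq2D(s)\leq2D(t)$ for $s\leq t$, and \eqref{BG} gives
\[
\|E(t)\|^2\leq\frac{\Sigma(t)}{x_0+\Sigma(t)}\leq\frac{\Sigma(T)}{x_0+\Sigma(T)}=:\theta^2<1 .
\]
Since $E$ is continuous and $E(0)=0$, this estimate holds on all of $[0,T[$. Therefore $X\geq(1-\theta)x_0$.

\medskip
2. Put $R=X^{-1}$, $m_k=\varphi(R^k)$ and $r_k=\frac14\varphi(\sigma^2R^k)$.

\smallskip
a) \emph{A differential inequality.} The functions $F_0(X)=-\varphi(\log X)$ and $F_n(X)=\varphi(X^{-n})/n$, $n\geq1$, are smooth on $\A_+$. For all $n\geq0$, their first two derivatives in a self-adjoint direction $Y$ are
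\[
-\varphi(R^{n+1}Y)\qquad\text{and}\qquad\sum_{j+k=n+2}\varphi(R^jYR^kY),
\]
where $j,k\geq1$ in all such sums. Apply Taylor's formula with $Y=X(t+h)-X(t)$ and $h\downarrow0$. The stochastic integral does not contribute to the first-order term. For the second-order term put $\Delta=W(t+h)-W(t)$. By \eqref{BG} we have $Y=\frac12(\sqrt X\Delta\sigma+\sigma\Delta\sqrt X)+o(\sqrt h)$, and by freeness $\varphi(A\Delta B\Delta)=h\varphi(A)\varphi(B)$ for $A,B\in\A_t$. Thus $F_n(X(t))$ has the right derivative
\[
-\varphi(aR^{n+1})+\frac12\sum_{j+k=n+2}\Big(m_{j-1}r_k+m_{k-1}r_j+\tfrac12\varphi(\sigma R^{j-1/2})\,\varphi(\sigma R^{k-1/2})\Big).
\]
This is continuous in $t$, so $F_n(X(t))$ is continuously differentiable. The Cauchy--Schwarz inequality gives $|\varphi(\sigma R^{j-1/2})|\leq2\sqrt{m_{j-1}r_j}$, and \eqref{feller} gives $\varphi(aR^{n+1})\geq2r_{n+1}$. Hence
\begin{equation}\label{Fn}
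\frac{\dd}{\dd t}F_n(X)\leq-2r_{n+1}+\frac12\sum_{j+k=n+2}\big(\sqrt{m_{j-1}r_k}+\sqrt{m_{k-1}r_j}\big)^2 .
\end{equation}
For $n\geq1$ we bound each of the two summands with $j=1$ or $k=1$ by $\frac32r_{n+1}+3r_1m_n$. For the others we use $(x+y)^2\leq2x^2+2y^2$. This gives
\begin{equation}\label{mn}
\frac{m_n'}{n}\leq-\frac12r_{n+1}+3\sum_{k=1}^nr_km_{n+1-k}\leq-\alpha m_{n+1}+\beta\sum_{k=1}^nm_km_{n+1-k}.
\end{equation}
The constants $\alpha,\beta>0$ do not depend on $n$ or $t$, because $\sigma$ and $\sigma^{-1}$ are bounded on $[0,T]$.

\smallskip
b) \emph{The first moment.} For $n=0$ the right-hand side of \eqref{Fn} vanishes, so $\varphi(\log R)$ does not increase. This is the free form of McKean's log-determinant argument (cf.\ \cite{Bru,MPS}, and \cite{Demni} for the free Jacobi process).

Let $X\leq L$ on $[0,T[$. Then $\log(LR)$ is positive and has bounded trace. By Markov's inequality there is a $\lambda>0$ such that, for all $t<T$, the spectral projection $P$ of $R(t)$ for $]\lambda,\infty[$ has $\varphi(P)\leq\alpha/(2\beta)$. From $m_1\leq\lambda+\sqrt{\varphi(P)m_2}$ we get $\beta m_1^2\leq2\beta\lambda^2+\alpha m_2$. Now \eqref{mn} gives $m_1'\leq2\beta\lambda^2$, so $m_1$ is bounded on $[0,T[$.

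\smallskip
c) \emph{All moments.} Choose $\eta\in\,]0,1[$ with $28\beta\sqrt\eta<\alpha$, and put $\mu_n=\eta K^n/n^2$. Take $K$ so large that $m_1<\mu_1$ on $[0,T[$ and $m_n(0)<\mu_n$ for all $n\geq1$. We show by induction that $m_n<\mu_n$ on $[0,T[$.

Let $n\geq2$, assume the claim for smaller indices, and suppose that $m_n$ first reaches $\mu_n$ at a time $t>0$. Then $m_n'(t)\geq0$. At this time Jensen's inequality and $n^2\leq4^n$ give $m_{n+1}\geq\mu_n^{1+1/n}\geq\frac14\sqrt\eta\,K\mu_n$, whereas
\[
\sum_{k=1}^nm_km_{n+1-k}\leq\frac{\eta^2K^{n+1}}{(n+1)^2}\sum_{k=1}^n\Big(\frac1k+\frac1{n+1-k}\Big)^2\leq7\eta K\mu_n .
\]
So \eqref{mn} gives $m_n'(t)<0$, a contradiction. Since $\varphi$ is faithful, we conclude that $\|R\|=\lim_nm_n^{1/n}\leq K$ on $[0,T[$.
\end{proof}

\begin{remark}
By Lemma~\ref{local}, the solution in Theorem~\ref{main} is unique. For constant scalars $a$ and $\sigma$, the condition $4a>\sigma^2$ of that theorem is also necessary. Suppose that $4a\leq\sigma^2$ and that $X$ is a global solution. After the substitution \eqref{scale}, Step~1 of the proof of Theorem~\ref{main} still produces a maximal solution $V$ of \eqref{root}. By uniqueness $V=\sqrt X$, so $V$ is global. But now $H\leq0$, hence $V(t)\leq\sqrt{X_0}+N(t)$. This is impossible for large $t$, because $N(t)$ is centered semicircular with variance tending to infinity.
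\end{remark}

\end{document}
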